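\documentclass[a4paper,11pt]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{fullpage}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\BB}{\mathrm{BB}}

\begin{document}

\title{A worst pair of strings for any fixed number of messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Kolmogorov complexities $C(x)$, $C(y)$, $C(x,y)$ do not determine what can be done with two strings $x$ and $y$. For the common information problem, which asks for one auxiliary string, a worst pair with given complexities is known to exist. We consider problems that ask for any fixed number of auxiliary strings with prescribed joint complexities. All strings have length $O(n)$.

Our results are as follows.
\begin{itemize}
\item One pair is the worst for all these problems at once. Whatever can be achieved over it can be achieved over every pair with the same complexities, with precision $o(n)$, and with precision $O(\log n)$ if that pair is stochastic.
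\item We describe what can be achieved over every pair, up to $o(n)$, by a formula in Shannon entropies.
\item Our worst pair is not stochastic. However, if the auxiliary strings must have complexity $o(n)$ given $(x,y)$, then a typical edge of a derandomized random graph is equally bad. So it is the worst input, up to $o(n)$, for every acyclic network with two source strings.
\item For triples there are complexities for which no worst triple exists.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that correlated strings $x$ and $y$ have to reach two receivers. Both receivers hear one broadcast message, and each of them also gets a private message~\cite{GW74}. How long must the three messages be? If $x$ and $y$ are overlapping pieces of a random string, we can broadcast the overlap and waste nothing. G\'acs and K\"orner~\cite{GK73} discovered that mutual information need not be of this kind. So the answer depends on the pair itself, and one may ask which pair with given complexities is the hardest to transmit. Such a pair was constructed in~\cite{CMRSV02} by a method of Muchnik~\cite{M98}. Razenshteyn~\cite{R11} proved that a typical edge of a random bipartite graph is also the hardest, a result announced in~\cite{CMRSV02} and attributed there to Muchnik.

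Now replace this network by an arbitrary one. More generally, ask for any fixed number of strings that have prescribed joint complexities with $x$ and $y$. Is there still a hardest pair, and can it be the same for all such questions? A pair that defeats one network could well have some structure that another network exploits.

To state the question precisely, we fix some conventions. Asymptotic statements refer to sequences indexed by $n$. Strings have length $O(n)$, and tuples have a constant number of entries. An object is \emph{simple} (given $d$) if its complexity (given $d$) is $O(\log n)$. A pair is \emph{stochastic} if it lies in a simple set of size $2^{C(x,y)+O(\log n)}$. For a tuple $s=(s_1,\ldots,s_k)$ and a set of indices $J$ we write $s_J=(s_j)_{j\in J}$. The numbers $C(s_J)$, $J\neq\emptyset$, form the \emph{complexity vector} of $s$. We use symmetry of information and other basic facts from~\cite{SUV17} freely.

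\begin{definition}
An \emph{extension} of a tuple is a tuple that begins with it. The \emph{profile} of a tuple is the set of complexity vectors of its extensions. A tuple is \emph{worst} if every vector in its profile belongs, up to $o(n)$, to the profile of every tuple that has the same complexity vector up to $o(n)$.
\end{definition}

Describing profiles is posed as a general problem in~\cite[Question~3]{Ro25}. The minimality results of~\cite{CMRSV02,R11} concern one added string, namely the broadcast message. In Shannon's framework, Matveev and Romashchenko~\cite{MR26b} show that balanced expanders are extremal for one added variable. For two added variables they prove that these expanders satisfy Ingleton's inequality up to a logarithmic term~\cite{MR26a}; see~\cite{CC26} for the difficulties of this case. In general, auxiliary variables can detect very fine properties of a source~\cite{TCG16}. A source that is the worst for all networks is known in a different setting: under quadratic distortion, it is the Gaussian source among memoryless sources with a given covariance~\cite{ASAW13}.

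Fix integers $\ell_1,\ell_2,t$ with $\max(\ell_1,\ell_2)\le t\le \ell_1+\ell_2=O(n)$. They are the intended values of $C(x)$, $C(y)$, $C(x,y)$. We assume that $t\ge\sqrt n$, since smaller pairs are negligible. Let $\BB(j)$ be the longest running time of a halting program of length at most $j$. Take the lexicographically first string of length $\ell_1+\ell_2$ that no shorter program prints within $\BB(t)$ steps, and cut it into pieces of lengths $\ell_1$ and $\ell_2$. We denote this pair by $e^*=(x^*,y^*)$. Strings of this kind are called \emph{antistochastic} in algorithmic statistics~\cite{Mi14,VS17}.

\begin{definition}
A \emph{scheme} consists of independent uniformly random bit strings $A,B,U,R$ and of functions $S_1,\ldots,S_k$ of them, where $S_1=A$ and $S_2=B$. We put $W=(A,B,U)$. The \emph{$t$-truncation} of the scheme is the vector
$$
 T(J)=\min\bigl\{H(S_J),\; t+H(S_J\mid W)\bigr\}.
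$$
\end{definition}

The first term treats the two source strings as independent. The second term is the cost of describing the whole pair first.

\begin{theorem}
\label{thm:main}
The pair $e^*$ has complexities $(\ell_1,\ell_2,t)$ up to $O(\log n)$, and it is worst. More precisely, the following holds for every fixed $k$.
\begin{enumerate}
\item[(a)] The complexity vector of every extension $(s_1,\ldots,s_k)$ of $e^*$ is, up to $O(\log n)$, the $t$-truncation of a scheme with $|A|=\ell_1$, $|B|=\ell_2$ and $H(S_1,\ldots,S_k)=O(n)$.
\item[(b)] For every such scheme, every pair with complexities $(\ell_1,\ell_2,t)$ up to $o(n)$ has an extension whose complexity vector is the $t$-truncation up to $o(n)$.
\item[(c)] Every stochastic pair with complexities $(\ell_1,\ell_2,t)$ up to $O(\log n)$ has an extension with the same complexity vector as in (a), up to $O(\log n)$.
\end{enumerate}
\end{theorem}

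Many theorems about complexity say that for all $x$ and $y$ there are strings with certain joint complexities. Muchnik's theorem on conditional descriptions~\cite{M02} is an example. By Theorem~\ref{thm:main}, a statement of this form holds with precision $o(n)$ if and only if it holds for $e^*$, and in that case some scheme witnesses it. This reduces $\forall\exists$-statements about pairs to Shannon entropy, as Hammer, Romashchenko, Shen and Vereshchagin~\cite{HRSV00} did for linear inequalities. The term $o(n)$ in (b) comes from compactness, and we have no explicit bound on it.

Part (c) applies in particular to two overlapping pieces of a random string. Hence every linear inequality that holds whenever the mutual information of the first two strings is extractable also holds for all extensions of $e^*$, although no pair is further from being extractable. For Ingleton's inequality this is the phenomenon that~\cite{MR26a} found for expanders.

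Like the pair in~\cite{CMRSV02}, the pair $e^*$ is not stochastic, except for degenerate parameters. For transmission problems a stochastic pair does equally well.

\begin{theorem}
\label{thm:graph}
There is a simple graph $G\subseteq\zo^{\ell_1}\times\zo^{\ell_2}$ with $\Theta(2^t)$ edges that has the following property. If $e\in G$, $C(e)\ge t-\log n$, and $s$ is an extension of $e$, then the conclusions (a) and (c) hold for $s$ with error $O(C(s\mid e)+\log n)$.
\end{theorem}

Consider a fixed acyclic network with capacities $O(n)$, in which some nodes are given $x$ or $y$ and some nodes demand them. As usual~\cite{SUV17}, a solution assigns messages to the channels so that everything a node sends or demands has complexity $o(n)$ given what it receives. Then $C(s\mid e)=o(n)$ for the tuple of all messages. So by Theorems~\ref{thm:graph} and~\ref{thm:main}(b), capacities that suffice for a typical edge of $G$ suffice, up to $o(n)$, for every pair with the same complexities.

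These results do not extend to three strings.

\begin{theorem}
\label{thm:triple}
There is no worst triple $(a,b,c)$ with $C(a)=C(b)=3n$, $C(c)=2n$, $C(a,b)=C(a,c)=C(b,c)=4n$ and $C(a,b,c)=5n$ up to $o(n)$. This remains so if only one string may be added.
\end{theorem}

In Section~\ref{sec:spread} we show that an extension can either be spread almost evenly over all pairs of strings, or it confines its own pair to a small enumerable set. In Section~\ref{sec:anti} we exclude the second possibility for $e^*$, which proves (a) and (c). Part (b) is proved in Section~\ref{sec:any}. Sections~\ref{sec:graph} and~\ref{sec:triple} prove Theorems~\ref{thm:graph} and~\ref{thm:triple}. In Section~\ref{sec:graph} we also show that removing the term $C(s\mid e)$ would imply a lower bound for private computation.

\section{Profiles and spread families}
\label{sec:spread}

Let $s$ be a $k$-tuple whose first two entries form a pair $e\in\zo^{\ell_1}\times\zo^{\ell_2}$ with $C(e)=t+O(\log n)$. Let $N=O(n)$ bound $\ell_1+\ell_2$ and the lengths of the entries. Put
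$$
 h(J)=C(s_J),\qquad g(J)=C(s_J\mid e),\qquad M=2^{3kN},\qquad \mu=\lceil c\log n\rceil,
$$
where $c$ is a large constant. By symmetry of information,
\begin{equation}
\label{eq:sym}
 h(J)=t+g(J)-C(e\mid s_J)+O(\log n).
\end{equation}

Consider a nonempty set $F$ of $k$-tuples of strings of length at most $N$, all beginning with the same pair from $\zo^{\ell_1}\times\zo^{\ell_2}$. This pair is the \emph{base} of $F$. We write $F_J=\{r_J: r\in F\}$. We call $F$ a \emph{fiber} if, for every $J$, we have $|F_J|\le 2^{g(J)+1}$ and each element of $F_J$ comes from at most $2^{\mu-g(J)}|F|$ tuples of $F$.

\begin{definition}
Let $\Nc$ be a family of index sets. A list of $M$ fibers, with repetitions allowed, is a \emph{spread family} for $\Nc$ if
\begin{enumerate}
\item[(S1)] every pair is the base of at most $M2^{\mu-\ell_1-\ell_2}$ fibers of the list;
\item[(S2)] for every $J$, every value $v$ lies in $F_J$ for at most $M2^{\mu+g(J)-h(J)}$ fibers $F$ of the list;
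\item[(S3)] if $J\in\Nc$ and $F$ is in the list, then $C(v)\le h(J)$ for all $v\in F_J$.
\end{enumerate}
\end{definition}

We look for a spread family greedily. The procedure has the parameters $n,N,k,\ell_1,\ell_2,\mu,h,g,\Nc$. They take $O(\log n)$ bits, with a constant that does not depend on $c$. The procedure keeps a list of fibers, initially empty, and reads \emph{items} $(J,v)$, where $J\in\Nc$ and $v$ is a $J$-indexed tuple of strings of length at most $N$.

A pair is \emph{saturated} once the bound in (S1) is attained for it. A value is \emph{$J$-saturated} once the bound in (S2) is attained for it. Both bounds are integers. A fiber $F$ is \emph{admissible} if
\begin{itemize}
\item its base is not saturated,
\item no $F_J$ contains a $J$-saturated value, and
\item all items $(J,v)$ with $J\in\Nc$ and $v\in F_J$ have been read.
\end{itemize}
At the start, and after each item, the procedure keeps appending the first admissible fiber until there is none or the list has $M$ members. Counting incidences shows that at any moment
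\begin{equation}
\label{eq:few}
 \text{at most $2^{\ell_1+\ell_2-\mu}$ pairs are saturated, and at most $2^{h(J)-\mu+1}$ values are $J$-saturated.}
\end{equation}
The \emph{standard input} consists of all items $(J,v)$ with $C(v)\le h(J)$. They are ordered by the least time in which a program of length at most $h(J)$ prints $v$.

\begin{lemma}
\label{lem:greedy}
Let $\tau$ be either infinite or an integer that is simple given $e$. Suppose that for each $J\in\Nc$ some program of length $h(J)$ prints $s_J$ within $\tau$ steps. Run the procedure on the part of the standard input that is printed within $\tau$ steps. If $c$ is large enough, then either the procedure produces a simple spread family, or $e$ becomes saturated.
\end{lemma}

\begin{proof}
If the list reaches length $M$, it is a spread family. It is simple, because we can find it by running the procedure on the standard input until the list is full. Suppose that the list is not full and $e$ is not saturated. We exhibit an admissible fiber, which is a contradiction. The constants in $O(\log n)$ below do not depend on $c$.

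We use the typization method of~\cite{HRSV00}. Let $F^0$ be the set of all tuples $r$, with base $e$ and with entries of length at most $N$, such that
\begin{itemize}
\item $C(r_J\mid r_K)\le C(s_J\mid s_K)$ for all $J$ and $K$, including $K=\emptyset$;
\item for each $J\in\Nc$, a program of length at most $h(J)$ prints $r_J$ within $\tau$ steps.
\end{itemize}
This set contains $s$ and can be enumerated given $e$ and $O(\log n)$ bits. Hence $|F^0|\ge 2^{C(s\mid e)-O(\log n)}$.

Suppose that $r\in F^0$ and $r_J$ is $J$-saturated. The saturated values can be enumerated, so $C(r_J)\le h(J)-\mu+O(\log n)$ by~(\ref{eq:few}). Adding $C(r\mid r_J)\le C(s\mid s_J)$, we get $C(r)\le C(s)-\mu+O(\log n)$. Both tuples contain $e$, so $C(r\mid e)\le C(s\mid e)-\mu+O(\log n)$. For large $c$ such tuples make up less than half of $F^0$. Delete them and call the remaining set $F$.

The conditions with $K=\{1,2\}$ give $|F_J|\le 2^{g(J)+1}$. The conditions with $K=J\cup\{1,2\}$ show that each element of $F_J$ comes from at most
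$$
 2^{C(s\mid e)-g(J)+O(\log n)}\le 2^{\mu-g(J)}|F|
$$
tuples, if $c$ is large. So $F$ is an admissible fiber. \qed
\end{proof}

For the next two lemmas we assume that a simple spread family for $\Nc$ exists and that, for some $\delta\ge0$,
\begin{equation}
\label{eq:delta}
 h(J)\ge t+g(J)-\delta\qquad\text{for all } J\notin\Nc.
\end{equation}

\begin{lemma}
\label{lem:scheme}
There is a scheme with $|A|=\ell_1$, $|B|=\ell_2$ and $H(S_1,\ldots,S_k)=O(n)$ whose $t$-truncation is $h+O(\delta+\log n)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a uniformly random position in the list, and let $S'$ be a uniformly random tuple of the fiber at that position. By the definition of a fiber, $H(S'_J\mid\Phi)=g(J)+O(\log n)$. By (S2), each value of $S'_J$ has probability at most $2^{2\mu-h(J)}$, so $H(S'_J)\ge h(J)-2\mu$. By (S3), $H(S'_J)\le h(J)+1$ for $J\in\Nc$. Together with (\ref{eq:sym}) and (\ref{eq:delta}), this gives
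$$
 \min\{H(S'_J),\,t+H(S'_J\mid\Phi)\}=h(J)+O(\delta+\log n)\qquad\text{for all } J.
$$

It remains to make the base exactly uniform. By (S1), its density with respect to the uniform distribution is at most $2^\mu$. Average $n^42^\mu$ independent random shifts of this density, where a shift is bitwise addition of a string. At each point the average has mean $1$ and variance at most $n^{-4}$. So there is a list of $n^42^\mu$ shifts such that the base, shifted by a random member $\Sigma$ of that list, is within statistical distance $n^{-2}$ of uniform. Let $S''$ be $S'$ with the base shifted. Passing from $(S',\Phi)$ to $(S'',(\Phi,\Sigma))$ changes the entropies above by at most $H(\Sigma)=O(\log n)$.

Now take $(A,B)$ uniform. Use $U$ to draw $(\Phi,\Sigma)$ from its conditional distribution given that the shifted base is $(A,B)$, and draw it arbitrarily if this event has probability zero. Use $R$ to draw a tuple from the chosen fiber, and let $S_3,\ldots,S_k$ be its last $k-2$ entries. If $U$ and $R$ are long enough, then $(S,\Phi,\Sigma)$ is within distance $O(n^{-2})$ of $(S'',\Phi,\Sigma)$. These variables take $2^{O(n)}$ values, so all corresponding entropies differ by $o(1)$. Finally, $H(S_J\mid W)=H(S_J\mid S_1,S_2,\Phi,\Sigma)$, and the base of $S''$ is a function of $(\Phi,\Sigma)$. \qed
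\end{proof}

In particular, $h(\{i\})=\ell_i+O(\delta+\log n)$ for $i=1,2$.

\begin{lemma}
\label{lem:stoch}
Every stochastic pair $(x,y)$ with complexities $(\ell_1,\ell_2,t)$ up to $O(\log n)$ has an extension with complexity vector $h+O(\delta+\log n)$.
\end{lemma}

\begin{proof}
The pair is an edge of a simple bipartite graph $E$ with $2^{t+O(\log n)}$ edges. A left vertex of degree above $n^{c'}2^{t-\ell_1}$ has complexity at most $\ell_1-c'\log n+O(\log n)$, so it differs from $x$ if $c'$ is large. Delete these vertices, and do the same on the right. Now the degrees on side $i$ are at most $2^{t-\ell_i+O(\log n)}$.

Give each possible base $M2^{\mu-\ell_1-\ell_2}$ slots. By (S1) we can put the fibers of the list into distinct slots of their bases. Consider the following experiment. Label the left and right vertices of $E$ with independent uniform strings of lengths $\ell_1$ and $\ell_2$. For each edge, independently choose a random slot of its pair of labels. The edge \emph{receives} the fiber in that slot, if there is one. It receives a given member of the list with probability $2^{-\mu}/M$.

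Condition on a given edge receiving $F$, and fix $r\in F$. Let $Z_J(r)$ be the number of other edges that receive a fiber $F'$ with $r_J\in F'_J$. By (S2), an edge disjoint from the given one is counted with probability at most $2^{g(J)-h(J)}$. An edge with the same left end is counted with probability at most $2^{\ell_1+g(K)-h(K)}$, where $K=J\cup\{1\}$. Here $g(K)-h(K)\le g(J)-h(J)+O(\log n)$. The right end is treated in the same way. By the bounds on the size and the degrees of $E$, the expectation of $Z_J(r)$ is at most
\begin{equation}
\label{eq:coll}
 2^{t+g(J)-h(J)+O(\log n)}.
\end{equation}
Call $r$ \emph{good} if, for all $J$, the number $Z_J(r)$ is at most $2^{k+2}$ times this bound. The experiment \emph{succeeds} for an edge if the edge receives a fiber in which at least half of the tuples are good. By Markov's inequality this has probability at least $2^{-\mu-1}$. Hence there is a sequence of $O(n2^\mu)$ outcomes that contains a success for every edge. The first such sequence is simple, and so is each outcome in it.

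Take an outcome that succeeds for $(x,y)$. The fiber $F$ received by $(x,y)$ is simple given $(x,y)$. Choose a good $r\in F$ with $C(r\mid x,y)\ge\log|F|-O(1)$. By the definition of a fiber,
$$
 C(r_J\mid x,y)\le g(J)+O(\log n),\qquad C(r\mid r_J,x,y)\le\log|F|-g(J)+O(\log n).
$$
So $C(r_J\mid x,y)=g(J)+O(\log n)$, and therefore
$$
 C(r_J)=t+g(J)-C(x,y\mid r_J)+O(\log n).
$$
Since $r$ is good, (\ref{eq:coll}) gives $C(x,y\mid r_J)\le t+g(J)-h(J)+O(\log n)$. Thus $C(r_J)\ge h(J)-O(\log n)$. The matching upper bound follows from (S3) for $J\in\Nc$ and from (\ref{eq:delta}) for $J\notin\Nc$.

The label $r_1$ is simple given $x$, and $C(r_1)\ge\ell_1-O(\delta+\log n)$. Hence $C(x\mid r_1)=O(\delta+\log n)$, and we may replace $r_1$ by $x$. Likewise we replace $r_2$ by $y$. \qed
\end{proof}

\section{The profile of the antistochastic pair}
\label{sec:anti}

We now prove parts (a) and (c) of Theorem~\ref{thm:main}. The idea is that a subtuple whose shortest programs are all slow determines $e^*$, while the other subtuples are printed so early that $e^*$ still looks incompressible. Milovanov's study of antistochastic strings~\cite{Mi14} rests on a similar dichotomy. We need three standard facts~\cite{SUV17,VS17}.
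\begin{enumerate}
\item[(B1)] $C(\BB(j))=j+O(\log j)$.
\item[(B2)] $\BB(j)$ can be computed from $j$ and any integer that is at least $\BB(j)$.
\item[(B3)] Every integer of complexity at most $j$ is at most $\BB(j+O(1))$.
\end{enumerate}

No program shorter than $t$ prints $e^*$, because it would do so within $\BB(t)$ steps. On the other hand, $e^*$ is simple given $\BB(t)$. By (B1) and symmetry of information, $C(e^*)=t+O(\log n)$ and $\BB(t)$ is simple given $e^*$.

Let $s$ be an extension of $e^*$. Put $\tau=\BB(t')$, where $t'=t-\lceil c'\log n\rceil$ and $c'$ is a large constant. By (B2), $\tau$ is simple given $e^*$, with a constant that does not depend on $c'$. By (B1), $C(e^*\mid\tau)=t-t'+O(\log n)=O(\log n)$. Let $\Nc$ consist of those $J$ for which some program of length $h(J)$ prints $s_J$ within $\tau$ steps.

Suppose that $J\notin\Nc$. Given $s_J$ and $h(J)$, run all programs of length $h(J)$ until one of them prints $s_J$. Its running time exceeds $\tau$, so we can compute $\tau$ by (B2). Thus $e^*$ is simple given $s_J$. By~(\ref{eq:sym}), condition (\ref{eq:delta}) holds with $\delta=O(\log n)$.

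Run the procedure as in Lemma~\ref{lem:greedy}, and let $P$ be the set of pairs that become saturated. By~(\ref{eq:few}), each of them has complexity at most $\ell_1+\ell_2-\mu+O(\log n)$, which is less than $\ell_1+\ell_2$ for large $c$. Let $\theta$ be the least time within which every member of $P$ is printed by a program shorter than $\ell_1+\ell_2$. We can compute $P$, and then $\theta$, from $\tau$ and the parameters. So $C(\theta)\le t'+O(\log n)$, with a constant that does not depend on $c'$. For large $c'$, (B3) gives $\theta\le\BB(t)$. By the definition of $e^*$, it follows that $e^*\notin P$.

Lemma~\ref{lem:greedy} therefore provides a simple spread family. Lemmas~\ref{lem:scheme} and~\ref{lem:stoch} give (a) and (c). The case $k=2$ of (a) gives the complexities of $x^*$ and $y^*$. \qed

\medskip
For one added string we recover the kind of minimality established in~\cite{CMRSV02,R11}. We shall need it in the following form.

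\begin{corollary}
\label{cor:one}
For every $z$ of length $O(n)$,
$$
 I(x^*:y^*\mid z)\ge\min\{I(x^*:y^*),\,C(x^*\mid z),\,C(y^*\mid z)\}-O(\log n).
$$
\end{corollary}

\begin{proof}
Apply (a), and write $Z=S_3$ and $\gamma=H(Z\mid W)$. We have $H(A,B,Z)\ge\ell_1+\ell_2+\gamma$, so $T(123)=t+\gamma$. Up to $O(\log n)$, the left-hand side is $T(13)+T(23)-T(3)-T(123)$. If $T(13)=t+\gamma$, this is $C(y^*\mid z)$. If $T(23)=t+\gamma$, it is $C(x^*\mid z)$. Otherwise it is at least
$$
 H(A,Z)+H(B,Z)-H(Z)-t-\gamma\ \ge\ H(A,B,Z)-t-\gamma\ \ge\ \ell_1+\ell_2-t,
$$
as required. \qed
\end{proof}

\section{Extending an arbitrary pair}
\label{sec:any}

Here we prove part (b). The pair need not be a typical edge of any simple graph, so the proof of Lemma~\ref{lem:stoch} does not apply. Instead we run many copies of a small scheme and feed them with hash values of $x$, $y$ and $(x,y)$. We do this block by block, as is common in randomness extraction. The hash values come from the following form of Muchnik's theorem~\cite{M02}, which is proved in the Appendix for completeness.

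\begin{lemma}
\label{lem:hash}
For any strings $v,d_1,\ldots,d_q$, where $q$ is a constant, and any integer $p=O(n)$, there is a string $w$ of length $p$ that is simple given $v$ and satisfies
$C(w\mid d_j)\ge\min\{p,\,C(v\mid d_j)\}-O(\log n)$ for all $j$.
\end{lemma}

We call $w$ a \emph{hash} of $v$ for the conditions $d_1,\ldots,d_q$.

Fix $\eps>0$. It suffices to obtain error $O(\eps n)$, with an absolute constant, for all large $n$. We can then let $\eps$ tend to zero slowly, and replace the added strings by their shortest descriptions to keep their lengths $O(n)$.

\subsection*{Passing to a small scheme}

To each scheme associate the vector of all entropies $H(S_J)$ and $H(S_J\mid W)$. The positive multiples of such vectors that lie in a fixed cube form a bounded set, so finitely many of them form an $\eps$-net of it. Hence the vector of the given scheme is within $\eps n$ of $\kappa n$ times the vector of a \emph{small} scheme, where $\kappa>0$ and the small scheme come from a finite list that does not depend on $n$.

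From now on $A,B,U,R,S,W$ refer to the small scheme, and $a,b,u$ are the lengths of $A,B,U$. Choose a constant $L$ so large that $m=\lfloor\kappa n/L\rfloor$ satisfies
$$
 \lambda:=(a+b+u)m\le\eps n/4.
$$
Then $aLm$ and $bLm$ are within $\eps n+O(1)$ of $\ell_1$ and $\ell_2$.

Append $\lceil3\eps n\rceil$ bits to each of $x$ and $y$, choosing the new bits jointly incompressible given $(x,y)$. This changes all complexities by $O(\eps n)$, so we may work with the padded pair. We again call it $(x,y)$, and we now write $t=C(x,y)$. We have
\begin{equation}
\label{eq:pad}
 \eps n\le C(x)-aLm\le5\eps n,\qquad \eps n\le C(y)-bLm\le5\eps n.
\end{equation}

\subsection*{The construction}

We build $L$ blocks $(\alpha_i,\beta_i,\gamma_i,\rho_i)$. Each block is read as $m$ \emph{letters}, that is, $m$ values of $(A,B,U,R)$. Applying the function $S_j$ to all $Lm$ letters gives a string $z_j$. Let $z_J^i$ be the part of $z_J$ that comes from the first $i$ blocks.

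Choose $\rho_1,\ldots,\rho_L$ jointly incompressible given $(x,y)$. At step $i$, let $d$ range over the conditions $z_J^{i-1}$, $(x,z_J^{i-1})$ and $(y,z_J^{i-1})$, for all $J$ including $J=\emptyset$. Choose in turn
\begin{itemize}
\item a hash $\alpha_i$ of $x$, of length $am$, for the conditions $d$;
\item a hash $\beta_i$ of $y$, of length $bm$, for the conditions $(d,\alpha_i)$;
\item a hash $\gamma_i$ of $(x,y)$, of length $um$, for the conditions $(d,\alpha_i,\beta_i)$.
\end{itemize}
All hashes are simple given $(x,y)$. Adding a string to a condition lowers complexity by at most the length of that string plus $O(\log n)$. The chain rule therefore gives the following statements, in which incompressibility is understood up to $O(\log n)$.
\begin{enumerate}
\item[(i)] If $C(x\mid z_J^{i-1})\ge\lambda$ and $C(y\mid z_J^{i-1})\ge\lambda$, then block $i$ is incompressible given $z_J^{i-1}$.
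\item[(ii)] If $C(y\mid x,z_J^{i-1})\ge\lambda$, then $(\beta_i,\gamma_i,\rho_i)$ is incompressible given $(x,z_J^{i-1})$. The same holds with $x,\alpha_i$ and $y,\beta_i$ interchanged.
\item[(iii)] The string $\rho_i$ is incompressible given $(x,y,z_J^{i-1})$.
\end{enumerate}

By (i) with $J=\emptyset$, each block is incompressible, so its letter frequencies are uniform up to $o(1)$. Counting strings with given frequencies shows the following: for any two functions $P,Q$ of a letter, the $P$-image of a block has complexity at most $mH(P\mid Q)+o(n)$ given its $Q$-image. In particular,
\begin{equation}
\label{eq:upper}
 C(z_J)\le LmH(S_J)+o(n).
\end{equation}

Let $Q$ be one of $A$, $B$, $W$, or a constant. Suppose that the $Q$-image of a block is simple given $d$, and that the rest of the block is incompressible given $d$. Then
\begin{equation}
\label{eq:block}
 C(\text{$S_J$-image of the block}\mid d)=mH(S_J\mid Q)+o(n).
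\end{equation}
The upper bound was just noted. For the lower bound, the block has complexity $mH(A,B,U,R\mid Q)-o(n)$ given $d$. It has complexity at most $mH(A,B,U,R\mid S_J,Q)+o(n)$ given $d$ and its $S_J$-image. The difference of these two entropies is $H(S_J\mid Q)$.

\subsection*{Computing the complexities}

We claim that for every $J$
\begin{equation}
\label{eq:goal}
 C(z_J)=\min\{LmH(S_J),\ t+LmH(S_J\mid W)\}+O(\eps n).
\end{equation}
By (iii), we may sum (\ref{eq:block}) with $Q=W$ over the blocks. This gives $C(z_J\mid x,y)=LmH(S_J\mid W)+o(n)$, and so
$$
 C(z_J)=t+LmH(S_J\mid W)-C(x,y\mid z_J)+o(n).
$$
Together with (\ref{eq:upper}), this proves the upper bound in (\ref{eq:goal}). It also proves the lower bound if $C(x,y\mid z_J)<\eps n$.

Suppose now that $C(x,y\mid z_J)\ge\eps n$. We first show that $z_J$ does not determine $x$:
\begin{equation}
\label{eq:left}
 C(x\mid z_J)\ge\eps n/2-o(n).
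\end{equation}
If $C(y\mid x,z_J)\le\eps n/2$, this follows from the chain rule. Otherwise (ii) applies at every step. Then (\ref{eq:block}) with $Q=A$ gives $C(z_J\mid x)=LmH(S_J\mid A)+o(n)$. By (\ref{eq:upper}),
$$
 I(x:z_J)\le Lm\,I(A:S_J)+o(n)\le aLm+o(n),
$$
and (\ref{eq:left}) follows from (\ref{eq:pad}).

The same bound holds for $y$. Hence (i) applies at every step, and (\ref{eq:block}) with constant $Q$ gives $C(z_J)=LmH(S_J)+o(n)$. This proves (\ref{eq:goal}).

Finally, $z_1=\alpha_1\ldots\alpha_L$ is simple given $x$, and $C(z_1)\ge C(x)-O(\eps n)$ by (\ref{eq:pad}) and (\ref{eq:goal}). So $C(x\mid z_1)=O(\eps n)$, and we may replace $z_1$ by $x$. Likewise we replace $z_2$ by $y$. The tuple $(x,y,z_3,\ldots,z_k)$ has the required complexity vector. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{A stochastic pair that is worst for all networks}
\label{sec:graph}

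As in~\cite{R11}, we show that a random graph has a suitable decidable property, and then take the first graph that has it. There the union bound ranges over rectangles. Here it ranges over the possible runs of the greedy procedure.

\begin{proof}[of Theorem~\ref{thm:graph}]
Consider the runs of the procedure that satisfy the following bounds: $k\le\log\log n$, $\ell_1+\ell_2\le N\le n^2$, $\mu\le t/2$, all values of $h$ and $g$ are at most $3kN$, and the input is an arbitrary sequence of at most $2^{t-\mu}/n^3$ items. Call a graph $G$ \emph{suitable} if $2^{t-1}\le|G|\le2^{t+1}$ and each of these runs saturates at most $6\cdot2^{t-\mu}$ edges of $G$.

Include each pair in $G$ independently with probability $2^{t-\ell_1-\ell_2}$. For a fixed run, the expected number of saturated edges is at most $2^{t-\mu}$ by (\ref{eq:few}). By the Chernoff bound, this number exceeds $6\cdot2^{t-\mu}$ with probability at most $2^{-6\cdot2^{t-\mu}}$. An item takes $O(kn^2)$ bits and the parameters take $O(\log^2n)$ bits. So there are only $2^{o(2^{t-\mu})}$ runs with a given $\mu$, and $G$ is suitable with probability $1-o(1)$. Let $G$ be the first suitable graph. It is simple.

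Let $e$ and $s$ be as in the theorem. Then $C(e)=t+O(\log n)$. Put
$$
 \Nc=\{J: h(J)\le t-\mu-4\log n\}.
$$
Since $g(J)\le C(s\mid e)+O(1)$, condition (\ref{eq:delta}) holds with $\delta=C(s\mid e)+O(\log n)$. The whole standard input has at most $2^{k+1}2^{t-\mu}/n^4$ items, so it saturates at most $6\cdot2^{t-\mu}$ edges of $G$. These edges can be enumerated. Hence each of them has complexity at most $t-\mu+O(\log n)$, which is less than $t-\log n$ for large $c$. Thus $e$ is never saturated. Now apply Lemma~\ref{lem:greedy} with $\tau=\infty$, and then Lemmas~\ref{lem:scheme} and~\ref{lem:stoch}. \qed
\end{proof}

We do not know whether a stochastic pair with complexities $(2n,2n,3n)$ can be worst for all extensions. The obstacle is that the added strings may form a transcript of a private computation.

Let $f\colon\zo^{2n}\times\zo^n\to\zo^{2n}$. In a \emph{private protocol} for $f$, the first party holds $x$, the second holds $i$, and the third always outputs $f(x,i)$. There may be further parties. All parties use private coins and private channels. The distribution of each party's view must depend only on that party's own input and output.

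\begin{proposition}
\label{prop:mpc}
Suppose that, for some constant $q$, every such $f$ has a private protocol with $q$ parties, $q$ rounds and at most $qn$ bits of communication and randomness. Then no stochastic pair with complexities $(2n,2n,3n)$ up to $O(\log n)$ is worst.
\end{proposition}

The proof is in the Appendix. Thus a stochastic worst pair with these complexities would give a superlinear lower bound for such protocols, and we are not aware of any bound of this kind. See~\cite{IK04} for the connection of this question with private information retrieval.

\section{There is no worst triple}
\label{sec:triple}

We prove Theorem~\ref{thm:triple}, omitting terms $o(n)$ throughout. First we show that every triple $(a,b,c)$ with the stated complexities can be extended by a ``copy'' $d$ of $a$, in the spirit of~\cite{ZY98}.

Consider all $d$ of the same length as $a$ with
$$
 C(d)\le C(a),\quad C(b,d)\le C(b,a),\quad C(c,d)\le C(c,a),\quad C(b\mid d)\le C(b\mid a).
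$$
This set contains $a$ and can be enumerated given $(b,c)$ and $O(\log n)$ bits. So it has at least $2^{C(a\mid b,c)}=2^n$ elements, and one of them has $C(d\mid a,b,c)\ge n$. Since $C(d\mid b)\le n$, this $d$ satisfies $C(b,d)=4n$ and $C(a,b,d)=C(b,c,d)=5n$. Since $C(b\mid d)\le n$, it also satisfies $C(d)=3n$ and $C(c,d)=4n$. Therefore
\begin{equation}
\label{eq:copy}
 C(b\mid d)=C(c\mid d)=C(a\mid b,d)=n,\qquad I(b:c\mid d)=0.
\end{equation}
If $(a,b,c)$ were worst, then all triples with these complexities would have extensions satisfying (\ref{eq:copy}) with one and the same value of $C(a\mid d)$. We give two triples that force different values.

Let $(x,y)$ be the pair $e^*$ for the parameters $(2n,2n,3n)$. Let $u$ and $v$ be $n$-bit strings that are jointly incompressible given $(x,y)$. Both triples below have the stated complexities. In each case let $d$ be any string satisfying (\ref{eq:copy}).

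\begin{itemize}
\item Let $a=(x,u)$, $b=(x,v)$, $c=y$. Then $I(x:y\mid d)=0$ and $C(y\mid d)=n$. By Corollary~\ref{cor:one}, $C(x\mid d)=0$. Hence $C(a\mid d)\le n$.
\item Let $a=(u,x)$, $b=(u,y)$, $c=(u,v)$. Then $C(u\mid d)\le I(b:c\mid d)=0$, so $C(y\mid d)=C(x\mid y,d)=n$. By Corollary~\ref{cor:one}, $I(x:y\mid d)\ge n$. Hence $C(a\mid d)=C(x\mid d)\ge2n$.
\end{itemize}
This proves the theorem. \qed

\appendix

\section{Hashes and private protocols}

\begin{proof}[of Lemma~\ref{lem:hash}]
Let $D=p+|v|+2$. To each string of length $|v|$ assign $D$ independent random values in $\zo^p$. Let $Q\subseteq\zo^p$ with $1\le|Q|\le2^{p-4q}$. Call a string \emph{$Q$-bad} if at least $D/(2q)$ of its values lie in $Q$. This happens with probability at most $2^D(2^{-4q})^{D/(2q)}=2^{-D}$. So the probability that some $Q$ of size $K$ has at least $K$ bad strings is at most $2^{(p+|v|-D)K}=4^{-K}$. These bounds sum to less than $1$. Hence there is an assignment in which every such $Q$ has fewer than $|Q|$ bad strings. The first such assignment is simple.

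Put $p_j=\min\{p,C(v\mid d_j)\}-\lceil c\log n\rceil$ and $Q_j=\{w\in\zo^p: C(w\mid d_j)<p_j\}$. Empty sets $Q_j$ can be ignored. Fewer than $2^{p_j}$ strings are $Q_j$-bad, and they can be enumerated given $d_j$ and $O(\log n)$ bits. So for large $c$ the string $v$ is not $Q_j$-bad for any $j$. Therefore one of its $D$ values lies outside all the sets $Q_j$. This value is the required $w$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:mpc}]
Let $(x,y)$ be such a stochastic pair, and take the graph $E$ from the proof of Lemma~\ref{lem:stoch}. Both $x$ and $y$ have degree $2^{n+O(\log n)}$ in $E$, and there are at most $2^{2n+O(\log n)}$ vertices of such degree. Replace $x$ and $y$ by their numbers among these vertices, and let $i$ be the number of $y$ among the neighbors of $x$. After fixing $O(\log n)$ surplus bits, we may assume that $|x|=|y|=2n$, $|i|=n$ and $y=f(x,i)$ for a simple $f$. The pairs $(x,y)$ and $(x,i)$ are simple given each other.

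The first private protocol for $f$ with the assumed parameters is simple. Run it twice on $(x,i)$, with coins $r$ and $r'$ that are jointly incompressible given $(x,i)$. Extend $(x,y)$ by $i$, by the coins of each party and by all messages of both runs. This adds a constant number of strings.

Let $v$ be the view of one party in both runs, including what it sends and outputs. Let $\pi$ be the probability of $v$ on the input $(x,i)$. At least $2^{n-O(\log n)}$ inputs give this party the same input and output. For the third party this is because $C(x,i\mid y)=n+O(\log n)$. By privacy, $v$ has probability $\pi$ on each of these inputs. So it has probability at least $\pi2^{-2n-O(\log n)}$ on a uniform input, and
$$
 C(v)\le2n+\log(1/\pi)+O(\log n).
$$
Since the coins are incompressible, $C(v\mid x,i)\ge\log(1/\pi)-O(\log n)$. It follows that $C(x,y\mid v)\ge n-O(\log n)$. The same bound holds for every part of a view.

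Suppose that $(x,y)$ is worst. Then $e^*$ has an extension with the same complexity vector up to $o(n)$. By Theorem~\ref{thm:main}(a), this vector is the $3n$-truncation of a scheme, up to $o(n)$. We omit terms $o(n)$ from now on. For a part of a view, the last bound and (\ref{eq:sym}) show that the minimum in the truncation is attained by the first term. So on parts of views entropy equals complexity, and on all subtuples entropy is at least complexity.

Let $P,Q,Q'$ be the variables of the scheme that correspond to $(x,i)$, $r$, $r'$. Each message has zero entropy given the earlier part of its sender's view in the same run, and so does the output $B$. By induction on the rounds, $H(B\mid P,Q)=H(B\mid P,Q')=0$. Every entry of $P,Q,Q'$ belongs to some view, so $H(P,Q)\le3n+|r|$ and $H(P,Q')\le3n+|r'|$. Also $H(P,Q,Q')\ge3n+|r|+|r'|$. By submodularity,
$$
 H(P,B)\le H(P,Q,B)+H(P,Q',B)-H(P,Q,Q',B)\le3n.
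$$
But $P$ contains $A$, and $H(A,B)=4n$. This is a contradiction. \qed
\end{proof}

\end{document}
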